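\documentclass[a4paper, 12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\cl}{cl}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A local lemma for $n$ random events with a dependency matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A loopless matroid with rank function $r$ is called a dependency matroid for $n$ discrete random variables if, for every modular pair of flats, the variables in the two flats are conditionally independent given those in their intersection. This covers $\ell$-wise independence for every $\ell$, as well as linear forms in a uniform random vector. Let the $i$th variable determine an event of probability $a_i > 0$. We prove that if $\sum_{i \in S} a_i \log(e/a_i) \le r(S)/200$ for every set $S$, then the probability that none of the events occurs is at least $\prod_i (1 - 2a_i) > 0$. The function $a\log(e/a)$ cannot be replaced by one of smaller order. As a consequence, any $k \le q/(200\log(eq))$ invertible $d \times d$ matrices over $\F_q$ map a common vector to nowhere-zero vectors. In fixed characteristic, $q/\log q$ is the best order that is valid for all $d$.
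\end{abstract}

\noindent {\small \textit{Keywords:} limited independence, probability bounds, Lov\'asz local lemma, matroids, beta invariant, hyperplane covers}

\noindent {\small \textit{2020 MSC:} 60C05, 60E15, 05B35, 05D40}

\section{Introduction} \label{sec:intro}

Let $\xi_1, \dots, \xi_n$ be discrete random variables and, for each $i \in [n] := \{1, \dots, n\}$, let $A_i$ be an event determined by $\xi_i$, with $a_i := P(A_i) > 0$. One may take $\xi_i$ to be the indicator of $A_i$. For $S \subseteq [n]$ and $0 < t \le 1$, write
\[
\xi_S := (\xi_i)_{i \in S}, \qquad \overline{A}_S := \bigcap_{i \in S} \overline{A}_i, \qquad a(S) := \sum_{i \in S} a_i, \qquad h(t) := t \log(e/t).
\]
Logarithms are natural, so $h$ is increasing and $h(t) \ge t$. Let $M$ be a loopless matroid on $[n]$ with rank function $r$ and closure operator $\cl$ (see \cite{Oxley} for terminology). Two flats $F, G$ form a \emph{modular pair} if
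\begin{equation} \label{eq:modular}
r(F) + r(G) = r(F \cup G) + r(F \cap G).
\end{equation}
We call $M$ a \emph{dependency matroid} for $\xi_1, \dots, \xi_n$ if $\xi_F$ and $\xi_G$ are conditionally independent given $\xi_{F \cap G}$ for every modular pair of flats. The two standard forms of limited independence are of this type.

\begin{example}[Constructions of dependency matroids] \label{ex:constructions}
The proper flats of the uniform matroid $U_{\ell, n}$ are the sets of size less than $\ell$. Two of them form a modular pair exactly when their union has size at most $\ell$. Hence $U_{\ell, n}$ is a dependency matroid if and only if the variables are $\ell$-wise independent. In particular, $(n-1)$-wise independence is the case where $M$ is a single circuit.

Next, suppose that the Shannon entropy of $\xi_S$ is $\gamma\, r(S)$ for all $S$, where $\gamma$ is a constant (see \cite{Matus}). Then \eqref{eq:modular} makes the relevant conditional mutual information vanish, so $M$ is a dependency matroid. This applies when $x$ is uniform on $\F_q^d$, $\xi_i = \langle v_i, x\rangle$, and $M$ is the matroid of the nonzero vectors $v_1, \dots, v_n \in \F_q^d$.
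\end{example}

Natarajan, Ramachandra and Tan \cite{NRT} found the sharp probability bounds under $(n-1)$-wise independence. They deduced that $P(\overline{A}_{[n]}) > 0$ if all $a_i < 1$ and the two smallest $a_i$ have sum less than $1$, and compared this with the Lov\'asz local lemma \cite{EL, Shearer}. For $\ell$-wise independent events with a common probability $a \le 1/2$, Benjamini, Gurel-Gurevich and Peled \cite[Theorem 27]{BGP} reach the same conclusion when $na \le \ell/2$. We look for a criterion that holds for every matroid. The local lemma does not supply one. A dependency matroid makes $A_i$ independent of the remaining events only after a whole cocircuit through $i$ is discarded, and all cocircuits may have size proportional to $n$.

\subsection*{Overview}
The main result (Theorem \ref{thm:main}) is that, for every dependency matroid and every $0 < \epsilon \le 1$,
\[
\sum_{i \in S} h(a_i) \le \frac{\epsilon\, r(S)}{200} \ \text{ for all } S \subseteq [n]
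\quad \Longrightarrow \quad
P(\overline{A}_{[n]}) \ge \prod_{i=1}^n \big(1 - (1+\epsilon)a_i\big) > 0.
\]

Section \ref{sec:sieve} contains the combinatorics. Lemma \ref{lem:identity} expands the indicator that no event occurs as a sum over flats. Lemmas \ref{lem:swartz}--\ref{lem:transversal} bound the terms of this sum by counting certain sets called cores. Lemma \ref{lem:injection} and Proposition \ref{prop:cores} show that the cores have small total weight, provided that no contraction decreases a certain partition function too quickly.

In Section \ref{sec:bounds}, Lemma \ref{lem:induction} turns these estimates into an induction resembling that of the local lemma. Proposition \ref{prop:onestep} meets the proviso by conditioning on a suitable flat, and Theorem \ref{thm:main} follows. Proposition \ref{prop:sharp} shows that the logarithm in $h$ is necessary.

Section \ref{sec:examples} gives applications. Examples \ref{ex:matrices} and \ref{ex:covers} give bounds of order $q/\log q$, for every prime power $q$, in the Alon--Jaeger--Tarsi problem for several matrices and in the problem of irredundant hyperplane covers. They also give constructions of matching order in fixed characteristic. Example \ref{ex:flows} concerns flows in graphs.

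\section{Sieving over the flats of a matroid} \label{sec:sieve}

This section involves only $M$ and the numbers $a_i$. Write $S + j := S \cup \{j\}$, $S - j := S \setminus \{j\}$ and $r(S \mid T) := r(S \cup T) - r(T)$. To \emph{toggle} an element is to add it to a set if absent and to remove it if present. We reserve the word independent for its probabilistic meaning, and call $I$ \emph{free over $T$} if $r(I \mid T) = |I|$, or just \emph{free} if $T = \emptyset$. A set $I$ that is free over a flat $G$ is free over every subset of $G$, so
\begin{equation} \label{eq:free}
\cl(S \cup I) \cap G = \cl(S), \quad \text{for all } S \subseteq G.
\end{equation}

Let $H \subseteq F$ be flats. By submodularity, $r(S \mid H) - r(S \mid F)$ is nonnegative and nondecreasing in $S$. Call $S$ \emph{$(H, F)$-skew} if this difference is zero. Such sets are closed under taking subsets and do not meet $F \setminus H$. For $U \subseteq [n] \setminus F$, define
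\begin{equation} \label{eq:chi}
\chi_{H, F}(U) := \sum_{S \subseteq U:\ S \text{ is } (H, F)\text{-skew}} (-1)^{|S|}.
\end{equation}

Fix a linear order on $[n]$ and write $I_{>j} := \{i \in I : i > j\}$. For a flat $F$ and $U \subseteq [n] \setminus F$, let
\[
\N(U \mid F) := \{ I \subseteq U : \, j \notin \cl(F \cup I_{>j}) \text{ for all } j \in U \},
\]
and let $\N_F := \N([n] \setminus F \mid F)$. The members of $\N(U \mid F)$ are the sets with no broken circuit, or \emph{nbc sets}, of the loopless matroid $(M/F)|U$. We use the following standard facts about a loopless ordered matroid $N$ (see \cite{Bjorner}). Every nbc set is contained in an nbc basis, and so is free. Toggling the least element of a connected component preserves the nbc sets. The number of nbc bases is $\mu(N) := T_N(1, 0)$, where $T_N$ is the Tutte polynomial.

Given a flat $F$ and a set $X \subseteq [n] \setminus F$, write $H^+ := \cl(H \cup F)$, let $\HH(X)$ be the set of $(\emptyset, F)$-skew flats $H$ with $H = \cl(X \cap H)$, and put
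\[
c_H(X) := \sum_{I \in \N(X \mid F):\ I \subseteq H} (-1)^{|I|}.
\]
Note that $c_H(X)$ depends on $X$ only through $X \cap H^+$.

\begin{lemma} \label{lem:identity}
For every flat $F$ and every $X \subseteq [n] \setminus F$:
\[
\one[X = \emptyset] = \sum_{H \in \HH(X)} c_H(X)\, \chi_{H, H^+}(X \setminus H^+).
\]
\end{lemma}

\begin{proof}
Here skew means $(\emptyset, F)$-skew. For $Y \subseteq X$, put
\[
u(Y) := \sum_{I \in \N(X \mid F):\ I \subseteq Y} (-1)^{|I|}, \qquad
v(Y) := \sum_{T \text{ skew}:\ Y \subseteq T \subseteq X} (-1)^{|T \setminus Y|}.
\]
Every $I \in \N(X \mid F)$ is free over $F$, hence skew, so $\sum_{Y:\, I \subseteq Y \subseteq X} v(Y) = 1$ by inclusion--exclusion. Therefore
\[
\sum_{Y \subseteq X} u(Y) v(Y) = \sum_{I \in \N(X \mid F)} (-1)^{|I|} = \one[X = \emptyset],
\]
where the last step toggles the least element of $X$. If $Y$ is not skew, then $v(Y) = 0$. If $X \cap \cl(Y)$ has an element outside $Y$, toggling it again gives $v(Y) = 0$. The remaining sets are $Y = X \cap H$ with $H \in \HH(X)$. For these, $u(Y) = c_H(X)$. Also, for $S \subseteq X \setminus H$, the set $Y \cup S$ is skew exactly when $S$ is $(H, H^+)$-skew, so $v(Y) = \chi_{H, H^+}(X \setminus H^+)$.
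\end{proof}

To bound $c_H$ we use the invariant $\beta(N) := (-1)^{r(N)} \sum_{T} (-1)^{|T|} r_N(T)$ of Crapo \cite{Crapo}. It is nonnegative and vanishes if $N$ is disconnected. Both $\mu$ and $\beta$ are the sum of their values on $N \setminus j$ and $N/j$ when $j$ is neither a loop nor a coloop. Inequalities of the following kind are due to Swartz \cite{Swartz}. We include a proof of the one needed.

\begin{lemma} \label{lem:swartz}
If $N$ is a connected matroid of rank $\rho \ge 1$, then $\mu(N) \le 2^{\rho - 1}\beta(N)$.
\end{lemma}

\begin{proof}
Use induction on the number of elements. If there are at most two, then $\mu = \beta = \rho = 1$. Otherwise pick an element $j$. If $N \setminus j$ and $N/j$ are both connected, add their two inequalities.

For the other cases we use results of Brylawski \cite{Brylawski} (see also \cite[Section 7.1]{Oxley}). If $N/j$ (resp.\ $N \setminus j$) is disconnected, then $N$ is the parallel (resp.\ series) connection at $j$ of two smaller connected matroids $N_1, N_2$, each with at least two elements, and $\beta(N) = \beta(N_1)\beta(N_2)$. Let their ranks be $\rho_1, \rho_2$.

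If $N/j$ is disconnected, then $\rho = \rho_1 + \rho_2 - 1$ and $\mu(N) = \mu(N_1)\mu(N_2)$, and the claim follows. Suppose instead that $N/j$ is connected and $N \setminus j$ is not. Then $\rho = \rho_1 + \rho_2$ and $N \setminus j = (N_1 \setminus j) \oplus (N_2 \setminus j)$, so $\mu(N \setminus j) \le \mu(N_1)\mu(N_2) \le 2^{\rho - 2}\beta(N)$. Also $\mu(N/j) \le 2^{\rho - 2}\beta(N/j) = 2^{\rho-2}\beta(N)$. Adding these completes the proof.
\end{proof}

\begin{lemma} \label{lem:coefficients}
Let $F$ be a nonempty flat, let $X \subseteq [n] \setminus F$, and let $G$ be a flat with $G = \cl(F \cup (X \cap G))$. Then:
\[
\sum_{H \in \HH(X):\ H^+ = G} |c_H(X)| \le 4^{r(G \mid F)}\, |\chi_{\emptyset, F}(X \cap G)|.
\]
\end{lemma}

\begin{proof}
Put $U := X \cap G$ and $s := r(G \mid F)$. Add $r(F)$ new elements freely to the flat $F$, contract all but one of them, call that one $0$, and restrict to $U + 0$. This gives a loopless matroid $N$ of rank $s + 1$ with
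\[
r_N(S) = \min\{r(S),\ r(S \mid F) + 1\}, \qquad r_N(S + 0) = r(S \mid F) + 1,
\]
for $S \subseteq U$. Thus $N/0 = (M/F)|U$. Also, $r_N(S + 0) - r_N(S)$ is the indicator that $S$ is $(\emptyset, F)$-skew, so $|\chi_{\emptyset, F}(U)| = \beta(N)$. For each $H$ in the sum, $c_H(X)$ is the signed count of the nbc sets of $N/0$ contained in $H$.

\paragraph{Case 1: $N$ is disconnected}
Let $C$ be a component of $N$ that does not contain $0$. Then $C$ is $(\emptyset, F)$-skew and is a component of $N/0$. For $H$ in the sum, $U \cap H$ spans $N/0$, so $r(C \cap H \mid F) = r(C \mid F)$. By skewness, $r(C \cap H) = r(C)$, that is, $C \subseteq H$. Toggling the least element of $C$ gives $c_H(X) = 0$.

\paragraph{Case 2: $N$ is connected}
For $H$ in the sum, put $Y := U \cap H$. As $Y$ is $(\emptyset, F)$-skew, the matroids $M$, $N$ and $N/0$ agree on $Y$ and give it rank $s$. Hence $|c_H(X)| \le 2^s \mu(N|Y)$. The rank formulas show that $Y$ is a flat of $N$. Place $0$ first in the order. Then $I + 0$ is an nbc basis of $N$ for each nbc basis $I$ of $N|Y$, and it determines $H = \cl(I)$. The sum is therefore at most $2^s\mu(N)$, which is at most $4^s\beta(N)$ by Lemma \ref{lem:swartz}.
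\end{proof}

\begin{remark}
Let $2 \le k \le n$, let $F$ be one point of $U_{k, n+1}$, and let $U$ consist of the other points. Then $|\chi_{\emptyset, F}(U)| = \binom{n-1}{k-1}$. This is the coefficient in the bounds of \cite{NRT} on the probability that at least $k$ of $n$ events occur.
\end{remark}

It remains to bound $\chi$. Let $H \subseteq F$ be flats and let $J$ be free over $F$. Put $G_J := \cl(F \cup J)$ and, for $j \in J$,
\[
L_j := \cl\big(H \cup (J_{>j} + j)\big) \setminus \cl(H \cup J_{>j}), \qquad
K_j := G_J \setminus \cl\big(F \cup (J - j)\big).
\]
Both sets contain $j$ and lie in $G_J \setminus F$. The sets $L_j$ are disjoint, and we call them the \emph{layers} of $J$. We call $J$ an \emph{$(H, F)$-core} if
\begin{equation} \label{eq:core}
j = \min L_j \quad \text{and} \quad j \ne \min K_j, \quad \text{for all } j \in J.
\end{equation}
The first condition says that $J \in \N_H$. The empty set is a core. Cores are a relative form of the $\beta$-nbc bases of Ziegler \cite{Ziegler}, and the next proof follows his recursion. Its purpose is to let one family of cores serve all sets $U$ at once.

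\begin{lemma} \label{lem:transversal}
For $U \subseteq [n] \setminus F$, the number $|\chi_{H, F}(U)|$ is at most the number of $(H, F)$-cores $J$ such that $G_J = \cl(F \cup U)$ and $U$ meets every layer of $J$.
\end{lemma}

\begin{proof}
Restricting to $\cl(F \cup U)$ and contracting $H$ changes neither side. So assume that $H = \emptyset$ and that $F \cup U$ spans $M$, and write $\chi := \chi_{\emptyset, F}$. Use induction on the number of elements outside $F$. If there are none, both sides equal $1$. Otherwise let $z$ be the largest of them. A core of $M \setminus z$ is a core of $M$, since its sets $L_j$ and $K_j$ can only gain the element $z$.

\paragraph{Case 1: $z$ is parallel to some $z' \ne z$}
Let $U' := (U - z) + z'$ if $z \in U$, and $U' := U$ otherwise. Then $\chi(U) = \chi(U')$. Indeed, if $U$ contains both $z$ and $z'$, the sets containing $z$ cancel on toggling $z'$, and otherwise the equality is clear. Apply the induction hypothesis to $U'$ in $M \setminus z$. Layers are unions of parallel classes, so a layer in $M$ that meets $U'$ also meets $U$.

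\paragraph{Case 2: $F \cup (U - z)$ does not span $M$}
Then $z \in U$, and toggling $z$ preserves skewness among the subsets of $U$. Hence $\chi(U) = 0$.

\paragraph{Case 3: Neither of the above}
Induction in $M \setminus z$ bounds $|\chi(U - z)|$ by the number of required cores that avoid $z$. We are done unless $z \in U$. In that case consider the loopless matroid $M/z$ and its flat $F' := \cl(F + z) - z$. A set $S + z$ with $z \notin S$ is $(\emptyset, F)$-skew in $M$ exactly when $S$ is $(\emptyset, F')$-skew in $M/z$. So
\[
\chi(U) = \chi(U - z) - \chi'(U \setminus F'),
\]
where $\chi'$ is $\chi_{\emptyset, F'}$ computed in $M/z$. By induction, $|\chi'(U \setminus F')|$ is at most the number of $(\emptyset, F')$-cores $J'$ of $M/z$ such that $F' \cup J'$ spans and all layers meet $U$. It suffices to check that each $J := J' + z$ is one of the required cores of $M$. It is free over $F$, and $F \cup J$ spans. For $j \in J'$, the sets $L_j$ and $K_j$ are the same for $J$ as for $J'$. The new layer is $L_z = \{z\} \subseteq U$. Finally, $F \cup (U - z)$ spans while $F \cup J'$ does not, so $K_z$ contains an element of $U - z$, which is smaller than $z$.
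\end{proof}

\begin{lemma} \label{lem:injection}
Let $H \subseteq F$ be flats. The map $(J, I) \mapsto J \cup I$, defined on the pairs in which $J$ is an $(H, F)$-core and $I \in \N_{G_J}$, is an injection into $\N_\emptyset$.
\end{lemma}

\begin{proof}
Suppose that some $k$ lies in $\cl\big((J \cup I)_{>k}\big)$. Since $I \in \N_{G_J}$, we have $k \in G_J$, and \eqref{eq:free} gives $k \in \cl(J_{>k})$. Since $J \in \N_H$, we have $k \in H$, and \eqref{eq:free} gives $k \in \cl(\emptyset)$. But $M$ is loopless. Hence $J \cup I \in \N_\emptyset$.

Now let $J \cup I = J' \cup I'$ for two such pairs. Suppose that $J \cap I'$ is nonempty, with least element $j$. By \eqref{eq:core} there is $k < j$ in $G_J \setminus \cl(F \cup (J - j))$. By \eqref{eq:free}, $k$ lies outside $\cl(F \cup (J - j) \cup I)$, and this flat contains $G_{J'}$. On the other hand,
\[
k \in G_J \subseteq \cl\big(G_{J'} \cup (J \cap I')\big) \subseteq \cl(G_{J'} \cup I'_{>k}),
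\]
which contradicts $I' \in \N_{G_{J'}}$. So $J \subseteq J'$. By symmetry $J = J'$, and then $I = I'$.
\end{proof}

We now make the order random. Let $\tau_1, \dots, \tau_n$ be independent exponential variables with rates $a_1, \dots, a_n$, and order $[n]$ by increasing $\tau_i$. Write $\E_\tau$ for the expectation over these auxiliary variables. For a set $I$, a flat $G$ and a core $J$, define
\[
g(I) := \prod_{i \in I} \frac{13}{1 + \tau_i}, \qquad
\Xi(G) := \E_\tau \sum_{I \in \N_G} g(I), \qquad
\omega(J) := \prod_{j \in J} a(L_j).
\]
Splitting the integral at $t = 1/a_i - 1$ shows that $\int_0^\infty a_i e^{-a_i t}(1+t)^{-1}\,dt \le h(a_i)$. Also, $\emptyset \in \N_G \subseteq \N_\emptyset$, by Lemma \ref{lem:injection} with $J = \emptyset$ and $F = G$. Hence
\begin{equation} \label{eq:XiBounds}
1 \le \Xi(G) \le \Xi(\emptyset) \le \prod_{i=1}^n \big(1 + 13 h(a_i)\big) \le \exp\Big(13 \sum_{i=1}^n h(a_i)\Big).
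\end{equation}

Fix $0 < \epsilon \le 1$ and put $\eta := \epsilon/13$, so that $e^{9\eta} \le 2^\epsilon \le 1 + \epsilon \le 2$. The following assumption is made only in Proposition \ref{prop:cores} and Lemma \ref{lem:induction}.

\begin{assumption} \label{ass:good}
Every flat $G$ satisfies $\log\big(\Xi(\emptyset)/\Xi(G)\big) + a(G) \le \eta\, r(G)$.
\end{assumption}

\begin{proposition} \label{prop:cores}
Under Assumption \ref{ass:good}, all flats $H \subseteq F$ satisfy:
\[
\E_\tau \sum_{J \text{ an } (H, F)\text{-core}} 8^{|J|}\, \omega(J) \le e^{\eta\, r(F)}.
\]
\end{proposition}

\begin{proof}
Fix a set $J$ of size $s$ that is free over $F$, and let $\mathcal{C}_J$ be the event that $J$ is an $(H, F)$-core. We first show that
\begin{equation} \label{eq:weights}
\E_\tau[g(J);\, \mathcal{C}_J] \ge (13e/4)^s\, e^{-a(G_J)}\, \E_\tau[\omega(J);\, \mathcal{C}_J].
\end{equation}
Partition $\mathcal{C}_J$ according to the order induced on $J$ and the elements $k_j := \min K_j$. Let $\mathcal{C}$ be one part. On $\mathcal{C}$, the layers and $\omega(J)$ are constant. Put $Q := J \cup \{k_j : j \in J\}$, so $|Q| \le 2s$. By \eqref{eq:core}, $\mathcal{C}$ is defined by a list of inequalities $\tau_k < \tau_i$, each with $k \in Q$.

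For $t \in (0, \infty)^Q$, let $\lambda_i(t) := t_i$ if $i \in Q$. If $i \notin Q$, let $\lambda_i(t)$ be the largest $t_k$ for which $\tau_k < \tau_i$ is listed, or $0$ if there is none. Put $\Lambda(t) := \sum_i a_i \lambda_i(t)$. Integrating out the coordinates outside $Q$ shows that, given $\mathcal{C}$, the vector $\tau_Q$ has density proportional to $e^{-\Lambda(t)}$ on a cone. Since $\Lambda(2t) = 2\Lambda(t)$, a change of variables gives
\[
\E_\tau\big[e^{-\Lambda(\tau_Q)} \mid \mathcal{C}\big] = 2^{-|Q|} \ge 4^{-s}.
\]
On $\mathcal{C}$ we have $\lambda_i(\tau_Q) \ge \tau_j$ for $i \in L_j$, so $\Lambda(\tau_Q) \ge \sum_{j \in J} a(L_j)\tau_j$. Applying $1/y \ge e^{1-y}$ with $y = a(L_j)(1 + \tau_j)$ for each $j \in J$ yields
\[
g(J) \ge (13e)^s\, \omega(J)\, e^{-a(G_J)}\, e^{-\Lambda(\tau_Q)} \quad \text{on } \mathcal{C}.
\]
Taking expectations and summing over the parts proves \eqref{eq:weights}.

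The event $\mathcal{C}_J$ and the weight $g(J)$ depend only on the $\tau_i$ with $i \in G_J$, while $\sum_{I \in \N_{G_J}} g(I)$ depends only on the other $\tau_i$. So Lemma \ref{lem:injection}, followed by \eqref{eq:weights} and Assumption \ref{ass:good}, gives
\begin{align*}
\Xi(\emptyset) &\ge \sum_J \E_\tau[g(J);\, \mathcal{C}_J]\; \Xi(G_J) \\
&\ge \Xi(\emptyset) \sum_J (13e/4)^{|J|}\, e^{-\eta(r(F) + |J|)}\, \E_\tau[\omega(J);\, \mathcal{C}_J].
\end{align*}
The result follows because $13e^{1 - \eta}/4 \ge 13e^{12/13}/4 > 8$.
\end{proof}

\section{Probability bounds on none of the events occurring} \label{sec:bounds}

Throughout this section, $M$ is a dependency matroid for $\xi_1, \dots, \xi_n$. We first record how this property behaves under conditioning.

\begin{lemma} \label{lem:basic}
Let $F$ be a flat.
\begin{enumerate}[label=\roman*)]
\item If $I$ is free over $F$, then $P(\bigcap_{i \in I} A_i \mid \xi_F) = \prod_{i \in I} a_i$.
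\item $M|F$ is a dependency matroid for $(\xi_i)_{i \in F}$. Conditionally on any value of $\xi_F$ of positive probability, $M/F$ is a dependency matroid for $(\xi_i)_{i \notin F}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i$ lies outside a flat $G$, then $G$ and $\cl(\{i\})$ are disjoint and form a modular pair, so $\xi_i$ is independent of $\xi_G$. Adding the elements of $I$ to $F$ one at a time gives i). The modular pairs of flats of $M|F$ (resp.\ $M/F$) correspond to those of $M$ that are contained in $F$ (resp.\ contain $F$). This gives ii).
\end{proof}

Write $Z(W) := P(\overline{A}_W)$. The next lemma is the main step. Its second inequality limits how much conditioning on a flat can raise this probability.

\begin{lemma} \label{lem:induction}
Under Assumption \ref{ass:good}, every $W \subseteq [n]$ satisfies:
\begin{align}
Z(W) &\ge \big(1 - (1+\epsilon)a_j\big)\, Z(W - j), && \text{for all } j \in W, \label{eq:stepA} \\
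P(\overline{A}_W \mid \xi_F) &\le e^{5\eta\, r(F)}\, Z(W), && \text{for all flats $F$ disjoint from $W$}. \label{eq:stepB}
\end{align}
\end{lemma}

\begin{proof}
By Assumption \ref{ass:good} and \eqref{eq:XiBounds}, $a(G) \le \eta\, r(G)$ for all flats $G$. In particular $a_i \le 1/13$, so $1 - (1+\epsilon)a_i \ge e^{-3a_i}$. Thus, whenever \eqref{eq:stepA} holds for all subsets of a set $W'$, we have
\begin{equation} \label{eq:delete}
Z(W' \setminus G) \le e^{3\eta\, r(G)}\, Z(W'), \quad \text{for all flats } G.
\end{equation}
We prove \eqref{eq:stepA} and \eqref{eq:stepB} together by induction on $|W|$. Both are trivial for $W = \emptyset$.

\paragraph{Step 1: Proof of \eqref{eq:stepA}}
Let $G := \cl(\{j\})$. By \eqref{eq:stepB} for $W \setminus G$ and \eqref{eq:delete} for $W - j$,
\[
Z(W - j) - Z(W) \le P(A_j \cap \overline{A}_{W \setminus G}) \le e^{5\eta} a_j\, Z(W \setminus G) \le e^{8\eta} a_j\, Z(W - j).
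\]
This proves \eqref{eq:stepA}, so \eqref{eq:delete} is now available for $W' = W$.

\paragraph{Step 2: Removing the conditioning on $F$}
In \eqref{eq:stepB} we may assume that $F \ne \emptyset$. Let $X := \{i \in W : A_i \text{ occurs}\}$. For each $(\emptyset, F)$-skew flat $H$, put
\[
\sigma_H := \one[H \in \HH(X)], \qquad \chi_H := \chi_{H, H^+}(X \setminus H^+).
\]
Then $\sigma_H$ is a function of $\xi_H$, and $c_H(X)$ is a function of $\xi_{H^+}$.

By \eqref{eq:chi}, $\chi_H$ is a linear combination of indicators $\one[S \subseteq X]$ in which $S$ is $(H, H^+)$-skew. For such $S$, the flat $H' := \cl(H \cup S)$ satisfies $r(H') + r(H^+) = r(H' \cup H^+) + r(H)$. Submodularity forces $H' \cap H^+ = H$, so $H'$ and $H^+$ form a modular pair. It follows that $\E[\chi_H \mid \xi_{H^+}] = \E[\chi_H \mid \xi_H]$. Since $F \subseteq H^+$, Lemma \ref{lem:identity} gives
\begin{equation} \label{eq:expansion}
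P(\overline{A}_W \mid \xi_F) = \sum_H \E\Big[ c_H(X)\, \sigma_H\, \E[\chi_H \mid \xi_H] \;\Big|\; \xi_F \Big].
\end{equation}

For a core $J$ of any pair of flats $H_1 \subseteq F_1$, let $D_J$ be the event that $X$ meets every layer of $J$. It is determined by $\xi_{\cl(H_1 \cup J)}$. A set with one element from each layer spans $\cl(H_1 \cup J)$ together with $H_1$, and so is free over $F_1$. Lemma \ref{lem:basic} and the union bound give
\begin{equation} \label{eq:layers}
P(D_J \mid \xi_{F_1}) \le \omega(J), \qquad P(D_J \mid \xi_{H_1}) \le \omega(J).
\end{equation}

\paragraph{Step 3: The inner expectation}
Fix $H$ and any linear order. By Lemma \ref{lem:transversal},
\[
|\chi_H| \le \sum_{J \text{ an } (H, H^+)\text{-core}} \one[D_J]\; \one[\overline{A}_{W \setminus G_J}],
\]
where $G_J = \cl(H^+ \cup J)$ has rank $r(F) + r(H) + |J|$. Let $H_J := \cl(H \cup J)$, which has rank $r(H) + |J|$. We claim that, unless $\sigma_H \one[D_J]$ is identically zero,
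\[
P(\overline{A}_{W \setminus G_J} \mid \xi_{H_J}) \le e^{5\eta\, r(H_J)} Z(W \setminus G_J) \le e^{3\eta\, r(F) + 8\eta(r(H) + |J|)}\, Z(W).
\]
If $G_J$ meets $W$, the first inequality is the induction hypothesis. If not, then $\sigma_H \one[D_J]$ can be nonzero only when $H = J = \emptyset$, and the first inequality is trivial. The second inequality is \eqref{eq:delete}.

Now apply \eqref{eq:layers} and sum over $J$. The result holds for every order, so we may average it over $\tau$. Proposition \ref{prop:cores} for the flats $H \subseteq H^+$ gives
\begin{align}
\sigma_H \big|\E[\chi_H \mid \xi_H]\big|
&\le \sigma_H\, e^{3\eta\, r(F) + 8\eta\, r(H)}\, Z(W)\; \E_\tau \sum_J e^{8\eta |J|}\, \omega(J) \notag \\
&\le \sigma_H\, e^{4\eta\, r(F) + 9\eta\, r(H)}\, Z(W) \notag \\
&\le \sigma_H\, 2^{r(H)}\, e^{4\eta\, r(F)}\, Z(W). \label{eq:inner}
\end{align}

\paragraph{Step 4: The outer sum}
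Group the flats $H \in \HH(X)$ according to $G = H^+$, noting that $r(H) = r(G \mid F)$. Lemma \ref{lem:coefficients}, followed by Lemma \ref{lem:transversal} for any linear order, gives
\[
\sum_H 2^{r(H)} \sigma_H\, |c_H(X)| \le \sum_{J \text{ an } (\emptyset, F)\text{-core}} 8^{|J|}\, \one[D_J].
\]
Take the expectation given $\xi_F$, apply \eqref{eq:layers}, and average the right side over $\tau$. By Proposition \ref{prop:cores}, the conditional expectation of the left side is at most $e^{\eta\, r(F)}$. Together with \eqref{eq:expansion} and \eqref{eq:inner}, this proves \eqref{eq:stepB}.
\end{proof}

Assumption \ref{ass:good} is now arranged by contracting a flat. Related devices are the chain decomposition of Feldman, Svensson and Zenklusen \cite{FSZ} and the use of a hard-core partition function as a potential by Campos and Samotij \cite{CS}.

\begin{proposition} \label{prop:onestep}
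Suppose that $n \ge 1$ and $\sum_{i=1}^n h(a_i) \le \epsilon\, r([n])/200$. Then there is a flat $F_0 \ne [n]$ such that:
\[
P\big(\overline{A}_{[n] \setminus F_0} \mid \xi_{F_0}\big) \ge \prod_{i \notin F_0} \big(1 - (1+\epsilon)a_i\big) > 0.
\]
\end{proposition}

\begin{proof}
Choose a flat $F_0$ that minimises
\[
\Phi(F) := \eta\, r(F) + \log \Xi(F) + a([n] \setminus F).
\]
By \eqref{eq:XiBounds} and $14/200 < 1/13$, we have $\Phi(\emptyset) \le 14\sum_i h(a_i) < \eta\, r([n]) = \Phi([n])$. So $F_0 \ne [n]$. The number $\Xi(G)$ depends only on $M/G$ and the $a_i$ with $i \notin G$. Hence the inequalities $\Phi(F_0) \le \Phi(G)$ for flats $G \supseteq F_0$ say exactly that $M/F_0$ satisfies Assumption \ref{ass:good}.

Condition on a value of $\xi_{F_0}$. By Lemma \ref{lem:basic}, $M/F_0$ is a dependency matroid for the other variables, and their events keep the probabilities $a_i$. Repeated use of \eqref{eq:stepA} gives the bound. Each factor is positive because $a_i \le 1/13$ for $i \notin F_0$.
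\end{proof}

We can now prove the main result.

\begin{theorem} \label{thm:main}
Let $M$ be a dependency matroid for the discrete random variables $\xi_1, \dots, \xi_n$, let $A_i$ be an event of probability $a_i > 0$ determined by $\xi_i$, and let $0 < \epsilon \le 1$. If
\begin{equation} \label{eq:condition}
\sum_{i \in S} a_i \log\frac{e}{a_i} \le \frac{\epsilon\, r(S)}{200}, \quad \text{for all } S \subseteq [n],
\end{equation}
then:
\[
P\Big(\bigcap_{i=1}^n \overline{A}_i\Big) \ge \prod_{i=1}^n \big(1 - (1+\epsilon)a_i\big) > 0.
\]
\end{theorem}

\begin{proof}
Use induction on $n$, the case $n = 0$ being trivial. Take $F_0$ from Proposition \ref{prop:onestep}. The event $\overline{A}_{F_0}$ is determined by $\xi_{F_0}$, so
\[
Z([n]) \ge Z(F_0) \prod_{i \notin F_0} \big(1 - (1+\epsilon)a_i\big).
\]
By Lemma \ref{lem:basic}, the induction hypothesis applies to $M|F_0$.
\end{proof}

The symmetric form reads like the local lemma, with the number of free sets needed to cover $M$ in place of the degree of the dependency graph.

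\begin{corollary} \label{cor:symmetric}
Suppose that $[n]$ is a union of $k$ free sets of the dependency matroid $M$, and that $a_i \le \alpha \le 1$ for all $i$, where $200\, k\, h(\alpha) \le 1$. Then $P(\overline{A}_{[n]}) \ge (1 - 2\alpha)^n > 0$.
\end{corollary}

\begin{proof}
Every $S$ satisfies $|S| \le k\, r(S)$, so \eqref{eq:condition} holds with $\epsilon = 1$.
\end{proof}

The criteria of \cite{NRT} and \cite{BGP} for uniform matroids have no logarithm, and they are better than \eqref{eq:condition} where they apply. For general matroids the logarithm is necessary. This follows from a known subfield construction, which Jafari \cite[Section 7]{Jafari} uses as an obstruction for nowhere-zero vectors.

\begin{proposition} \label{prop:sharp}
Let $q = p^m$ with $p$ prime. There are events of probability $1/q$ whose union has probability $1$, with a dependency matroid satisfying $|S| \le 2q\, r(S)/(m+1)$ for all $S$. For $p = 2$, these events satisfy $\sum_{i \in S} h(a_i) \le 2\, r(S)$ for all $S$. Consequently, if $\phi(t) = o(h(t))$ as $t \to 0$, there is no $c > 0$ for which the conditions $\sum_{i \in S} \phi(a_i) \le c\, r(S)$, $S \subseteq [n]$, guarantee $P(\overline{A}_{[n]}) > 0$.
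\end{proposition}

\begin{proof}
Take one nonzero vector $v$ from each one-dimensional subspace of $\F_p^{m+1}$. Let $x$ be uniform on $\F_q^{m+1}$, let $\xi_v := \langle v, x \rangle$, and let $A_v := \{\xi_v = 0\}$. Example \ref{ex:constructions} applies. The $m + 1$ coordinates of $x$ are linearly dependent over $\F_p$, so some $A_v$ always occurs. A set of rank $t$ has at most
\[
1 + p + \dots + p^{t-1} \le \frac{t}{m+1}(1 + p + \dots + p^m) \le \frac{2qt}{m+1}
\]
elements. For $p = 2$ we have $h(1/q) \le (m+1)/q$. The last claim follows by letting $m \to \infty$.
\end{proof}

\begin{remark}
We have not optimised the constant $200$. Step 2 of Lemma \ref{lem:induction} uses conditional independence for general modular pairs. We do not know whether Theorem \ref{thm:main} remains true if one assumes only that $\xi_i$ is independent of $\xi_F$ for each flat $F$ not containing $i$.
\end{remark}

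\section{Examples} \label{sec:examples}

We apply the bounds to three existence problems and compare them with earlier results. In the first two, $q = p^m$ is an arbitrary prime power.

\begin{example}[Nowhere-zero vectors for several matrices] \label{ex:matrices}
Let $T_1, \dots, T_k$ be invertible $d \times d$ matrices over $\F_q$. For $i \in [k]$ and $j \in [d]$, let $B_{ij} \subseteq \F_q$ be a set of at most $\alpha q$ forbidden values, where $0 < \alpha \le 1$ and $200\, k\, h(\alpha) \le 1$. The rows with $B_{ij} \ne \emptyset$ form a union of $k$ free sets. By Example \ref{ex:constructions} and Corollary \ref{cor:symmetric}, at least $(1 - 2\alpha)^{kd} q^d$ vectors $x \in \F_q^d$ satisfy
\[
(T_i x)_j \notin B_{ij}, \quad \text{for all } i \in [k] \text{ and } j \in [d].
\]
For fixed $k$, a positive proportion of the field can therefore be forbidden in every coordinate, whatever the dimension.

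The case $k = 2$ and $B_{ij} = \{0\}$ is the Alon--Jaeger--Tarsi problem \cite{AT}, and the version with lists is due to DeVos \cite{DeVos}. Over prime fields, Nagy, Pach and Tomon \cite[Theorem 5.1]{NPT} allow $k$ matrices and $t$ forbidden values with $kt$ of order $\log p/\log\log p$. Jafari \cite{Jafari} treats several matrices under a hypothesis on the extension degree $m$. The bound above allows $kt\log(2k)$ to be of order $q$.

Let $\kappa(q)$ be the largest $k$ such that, in every dimension, any $k$ invertible matrices over $\F_q$ map a common vector to nowhere-zero vectors. By Edmonds' theorem \cite{Edmonds}, a matroid with $|S| \le k\, r(S)$ for all $S$ is a union of $k$ free sets. So the vectors in Proposition \ref{prop:sharp} are among the rows of $\lceil 2q/(m+1) \rceil$ invertible matrices. Hence
\[
\left\lfloor \frac{q}{200\log(eq)} \right\rfloor \le \kappa(q) < \frac{2q}{1 + \log_p q}.
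\]
In particular, $\kappa(q)$ has order exactly $q/\log q$ as $q \to \infty$ in fixed characteristic.
\end{example}

\begin{example}[Irredundant hyperplane covers] \label{ex:covers}
A cover is \emph{irredundant} if no proper subfamily is a cover. Let $f_q(d)$ be the least size of an irredundant cover of $\F_q^d$ by affine hyperplanes whose normal vectors span $\F_q^d$. Szegedy \cite{Szegedy} related this quantity to coset covers of abelian groups and to additive bases. For primes $p$, it is shown in \cite[Lemma 4.2]{NPT} that $f_p(d)/d$ is at least of order $\log p/\log\log p$. We obtain, for all $q$ and all $d \ge 1$,
\begin{equation} \label{eq:covers}
f_q(d) > \frac{qd}{200\log(eq)}.
\end{equation}
Indeed, regard the hyperplanes of such a cover as events of probability $1/q$. If there were at most $qd/(200\log(eq))$ of them, Proposition \ref{prop:onestep} would apply with $\epsilon = 1$. By irredundancy, the hyperplanes in $F_0$ miss some point. The proposition then gives a point missed by all the hyperplanes, a contradiction.

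For an upper bound, let $d = t(m+1)$ and split $x \in \F_q^d$ into blocks $x^1, \dots, x^t \in \F_q^{m+1}$. Let $v$ range over the vectors of Proposition \ref{prop:sharp}, and fix one of them, $v_0$. Take the hyperplanes
\[
\langle v, x^b \rangle = 0 \quad (v \ne v_0,\ b \in [t]), \qquad \text{and} \qquad \sum_{b=1}^t \langle v_0, x^b \rangle = 0.
\]
Their normals span. They form a cover, since a point that avoids those of the first kind has $\langle v_0, x^b \rangle = 0$ for all $b$. For each $v$ there is an $\F_p$-linear map $\F_p^{m+1} \to \F_q$ with kernel spanned by $v$. It has the form $\langle \cdot, y_v \rangle$ for some $y_v \in \F_q^{m+1}$. The point with $y_v$ in block $b$ and $y_{v_0}$ in all other blocks lies on just one of the hyperplanes, namely the one indexed by $(v, b)$ if $v \ne v_0$, and the last one if $v = v_0$. So the cover is irredundant, and $f_q(d) \le 2qd/(m+1)$. Thus \eqref{eq:covers} is sharp up to a factor depending only on $p$ whenever $m + 1$ divides $d$.
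\end{example}

\begin{example}[Flows with forbidden values] \label{ex:flows}
Consider an oriented $3$-edge-connected graph and a finite abelian group $\Gamma$. Let $\xi_i$ be the value on edge $i$ of a uniformly random $\Gamma$-flow. If deleting a set $S$ of edges leaves $t$ components, then $\xi_S$ is uniform on a group of size $|\Gamma|^{r(S)}$, where $r(S) = |S| - t + 1$ is the rank in the cographic matroid. By Example \ref{ex:constructions}, this matroid is a dependency matroid, and so is its restriction to any set of edges. If $t \ge 2$, each component is left by at least three edges of $S$, so $|S| \ge 3t/2$. Hence $|S| \le 3\, r(S)$ in all cases.

Since $h(1/6000) < 1/600$, Theorem \ref{thm:main} shows that if at most $|\Gamma|/6000$ values are forbidden on each edge, then some $\Gamma$-flow avoids them all. For a single forbidden value on each edge, Jaeger, Linial, Payan and Tarsi \cite{JLPT} need only $|\Gamma| \ge 6$. Our constant is much larger, but the number of forbidden values may grow linearly with the order of the group.
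\end{example}

\end{document}
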